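# Minimax Rates for the Mean of Responses Missing at Random with Functional Ergodic Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean of a bounded response that is missing at random along a stationary ergodic sequence. Given the past and the current covariate, the mean of the response and its probability of being observed depend on that covariate alone, and the probability is bounded below. These two functions have Hölder exponents $\alpha$ and $\beta$. The covariates lie in $[0,1]^d$, or, for $\alpha,\beta\le1$, in a compact connected metric space with packing numbers of order $h^{-d}$. For independent data on the cube, the known threshold for root-$n$ estimation is $\alpha+\beta=d/2$. We prove that for ergodic data it is $\max(\alpha,\beta)=d/2$. Below this threshold, the minimax rate for recovering the complete-data sample mean is $n^{-(\alpha+\beta)/(d+2\min(\alpha,\beta))}$. The same rate holds for the population mean among processes whose complete-data mean has variance $O(1/n)$. A single estimator attains the rate without knowing $\alpha$ or $\beta$, and it is asymptotically normal around the complete-data mean above the threshold. For $\alpha,\beta\le1$, we also determine the risk to within a logarithmic factor on every compact connected metric space.

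**Keywords:** functional data analysis; ergodic processes; missing responses at random; minimax rate; double robustness; Kolmogorov entropy

**MSC:** 62G05; 62G20; 62D10; 62R10

## 1. Introduction

In nonparametric functional data analysis, the accuracy of an estimator is governed by small ball probabilities and by the entropy of the set of curves [1]. Laïb and Louani [2] extended this theory to stationary ergodic sequences, replacing mixing conditions by a martingale structure for the errors. Ling, Liang and Vieu [3] allowed responses Missing At Random (MAR), and Baghli, Bouanani and Bouzebda [4] treated the local linear estimator. The rates in these works have the same form as for independent data. The concluding section of [4] asks for minimax lower bounds under MAR and for optimal procedures that need no prior choice of smoothing.

We take up these questions for the mean response. Discarding incomplete cases leaves the regression function unchanged, but it biases the mean. Correcting this bias is a principal use of regression in missing data problems; see Cheng [5] and, for functional covariates, Ferraty, Sued and Vieu [6].

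Let the regression function and the observation probability have Hölder exponents $\alpha$ and $\beta$ on $[0,1]^d$. For independent data, Robins et al. [7] proved that root-$n$ estimation is impossible when $\alpha+\beta<d/2$. When $\alpha+\beta>d/2$ and the design density is bounded above and below, it is achieved with higher-order influence functions [8,9]. Thus two rough functions can compensate for each other.

We show that this compensation no longer yields root-$n$ estimation in the ergodic martingale model. For bounded responses and an observation probability bounded below, the results on the cube are as follows.

* If $\max(\alpha,\beta)<d/2$, the minimax rate is
$$\rho_n=n^{-(\alpha+\beta)/(d+2\min(\alpha,\beta))}. \tag{1}$$
This is so even if the covariate is known to be uniform and the complete-data mean is root-$n$ consistent. Every estimator also fails to be root-$n$ consistent on some fixed process of this kind.
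* If either function has smoothness above $d/2$, the usual efficient expansion holds. The other function may be merely measurable, and we need not know which is which.
* One estimator, with no bandwidth, attains both rates without logarithmic loss.

For exponents at most one, the rates extend to compact connected sets of curves. On the edge $\min(\alpha,\beta)<\max(\alpha,\beta)=d/2$, our bounds differ by a factor $\log n$.

That covariates which react to past responses can hinder estimation is known in linear and kernel regression [10–12]. Recent semiparametric theory for adaptive experiments [13] assumes independent covariates and known sampling probabilities. First-order estimators are known to be optimal for independent data when no smoothness structure is available [14,15]. Here that structure is available, and for $\alpha\ne\beta$ the rate (1) is faster than the product of the two regression rates. To our knowledge, (1) is new as a minimax rate.

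Our estimator has the augmented inverse probability form of [16]. It balances residuals against a class of functions, as Hirshberg and Wager [17] do for independent data. Balance is enforced sequentially by the defensive forecasting method of Vovk, Takemura and Shafer [18], and analyzed by Dudley's chaining. The lower bound perturbs both functions by the same random bumps, as in [7]. Its main additional step is to place each covariate at a zero of the posterior mean of the perturbation, which hides the perturbation exactly. This step is related in spirit to the uninformative prices of [19].

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in Appendix A, and Appendix B states the classical results that they use.

## 2. The Model with MAR Responses and the Estimator

Let $(X_t,Y_t,\varrho_t)_{t\ge1}$ take values in $S\times[-1,1]\times\{0,1\}$. We observe $(X_t,\varrho_t,\varrho_tY_t)$ for $t\le n$, where $n\ge3$. The regression function is $r:S\to[-1,1]$. The observation probability is $p:S\to[p_0,1]$, where $p_0\in(0,1/4]$ is known. Put $a=1/p$ and $B=1/p_0$.

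There are two targets,
$$\bar Y_n=\frac1n\sum_{t=1}^nY_t\qquad\text{and}\qquad\theta=\mathbb E Y_1 .$$
The ergodic theorem has no universal rate [20], so no rate for $\theta$ holds over all ergodic processes, even with complete data. The error relative to $\bar Y_n$ isolates the cost of the missing responses.

Our estimator is
$$\hat\theta_n=\frac1n\sum_{t=1}^n\{m_t+\varrho_tw_t(Y_t-m_t)\}. \tag{2}$$
Here $(w_t,m_t)\in\Theta=[1,B]\times[-1,1]$ is a forecast of $(a(X_t),r(X_t))$, computed from $X_t$ and the earlier observations. Its residuals are
$$e_t=1-\varrho_tw_t,\qquad e_t'=\varrho_t(Y_t-m_t).$$

To define the forecasts, fix a *dictionary*: a sequence $g_3=0,g_4,g_5,\dots$ of measurable functions from $S$ to $[-B,B]$. Regard them as functions on $S\times\Theta$, and add $g_1(x,w,m)=w$ and $g_2(x,w,m)=m$. For $\iota=(i,j,k)$ with $1\le i\le n$ and $j,k\ge1$, put
$$\phi_\iota=\frac{i}{2Bn}\,\frac{g_j-g_k}{\|g_j-g_k\|_\infty},\qquad \pi_\iota=\frac1{nj^2k^2},$$
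with $0/0=0$. Define
$$W_{\iota,t}=\prod_{l\le t}\{1+\phi_\iota(X_l,w_l,m_l)e_l\},\qquad 
G_t(w,m)=\sum_\iota\pi_\iota W_{\iota,t-1}\phi_\iota(X_t,w,m),$$
and define $W'_{\iota,t}$ and $G_t'$ in the same way with $e'$ in place of $e$. Every factor lies in $[1/2,3/2]$, so $G_t$ and $G_t'$ are continuous. We take $(w_t,m_t)$ to be a fixed point of
$$(w,m)\longmapsto \operatorname{Proj}_\Theta\big(w+G_t(w,m),\ m+G_t'(w,m)\big). \tag{3}$$
A fixed point exists by Brouwer's theorem, and we use any measurable selection.

## 3. Main Results

### 3.1. Assumptions and Notations

Let $\mathcal G_{t-1}$ be generated by $X_t$ and $(X_l,Y_l,\varrho_l)_{l<t}$.

**(A.1)** $\mathbb E(Y_t\mid\mathcal G_{t-1})=r(X_t)$.

**(A.2)** $\mathbb P(\varrho_t=1\mid\mathcal G_{t-1},Y_t)=p(X_t)$.

**(A.3)** The process $(X_t,Y_t,\varrho_t)$ is strictly stationary and ergodic.

**(A.4)** One of the following holds.

* (a) $S$ is a compact connected metric space of diameter one. Exponents in $(0,1]$ are called admissible.
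* (b) $S=[0,1]^d$ with the maximum distance. All positive exponents are admissible.

**(A.5)** $r\in\mathcal C^\alpha(L)$ and $p\in\mathcal C^\beta(L)$, with $\alpha,\beta$ admissible and $L\ge1$.

For $s\le1$, the class $\mathcal C^s(L)$ consists of the functions bounded by $L$ that are $s$-Hölder with constant $L$. For $s>1$, the partial derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and those of order $k$ belong to $\mathcal C^{s-k}(L)$.

Let $\mathcal P$ be the class of processes satisfying (A.1)–(A.5). Let $\mathcal P^*$ be the subclass in which
$$\operatorname{Var}(\bar Y_k)\le C_0/k\quad\text{for all }k\ge1$$
and, in case (b), $X_1$ is uniform. Here $C_0$ is any sufficiently large constant. The minimax risks are
$$R_n=\inf_{\tilde\theta_n}\sup_{\mathcal P}\mathbb E|\tilde\theta_n-\bar Y_n|,\qquad 
R_n^*=\inf_{\tilde\theta_n}\sup_{\mathcal P^*}\mathbb E|\tilde\theta_n-\theta|.$$

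Let $N(h)$ be the largest number of points of $S$ at mutual distances at least $h$. Put
$$\tau_n(h)=\sqrt{N(h)/n},\qquad \Delta_n(h)=\{h^\alpha\wedge\tau_n(h)\}\{h^\beta\wedge\tau_n(h)\}.$$
Generic constants $c,C>0$ may depend on $S,\alpha,\beta,L,p_0,C_0$, but not on $n$ or on the process.

### 3.2. Comments on the Conditions

Assumption (A.1) is the Markov-type condition (H.3) of [4], with past indicators included in the conditioning. Assumption (A.2) is MAR in the sequential form needed for martingale arguments. Both allow $X_t$ to depend on earlier responses, as it does in an autoregression.

We impose no analogue of the conditional small ball condition (H.2) of [4]; see also Remark 1. Case (a) covers semi-metrics, after identifying curves at distance zero and rescaling.

### 3.3. Minimax Rates

**Theorem 1.** *For the classes above,*
$$c\Big\{n^{-1/2}+\sup_{\ell\ge0}\Delta_n(2^{-\ell})\Big\}\ \le\ R_n,\ R_n^*\ \le\ C\Big\{n^{-1/2}+\sum_{\ell\ge0}\Delta_n(2^{-\ell})\Big\}.$$
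*The two sides differ by a factor of at most $C\log n$. The upper bounds hold for $\hat\theta_n$, with a dictionary that depends only on $S$ and $p_0$. The bound on $\mathbb E|\hat\theta_n-\bar Y_n|$ does not require (A.3).*

**Corollary 1.** *In the setting of Theorem 1, suppose that $N(h)\asymp h^{-d}$, as is always true in case (b).*

1. *If $\alpha\vee\beta<d/2$, then $R_n\asymp R_n^*\asymp\rho_n$, with $\rho_n$ given by (1).*
2. *If $\alpha\vee\beta>d/2$, or if $\alpha=\beta=d/2$, then $R_n\asymp R_n^*\asymp n^{-1/2}$.*
3. *If $\alpha\wedge\beta<\alpha\vee\beta=d/2$, both risks lie between $cn^{-1/2}$ and $Cn^{-1/2}\log n$.*

*If instead $\log N(h)\asymp h^{-\kappa}$ for some $\kappa>0$, then $R_n\asymp R_n^*\asymp(\log n)^{-(\alpha+\beta)/\kappa}$.*

The least favorable process in a minimax bound may change with $n$. The next result concerns one fixed process, as do the limit theorems of [2–4].

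**Theorem 2.** *Consider case (b) with $\alpha\vee\beta<d/2$. For every sequence of estimators $\tilde\theta_n$ and every positive sequence $\eta_n\to0$, there is a process in $\mathcal P^*$ for which*
$$\limsup_{n\to\infty}\ \mathbb P\big(|\tilde\theta_n-\bar Y_n|\wedge|\tilde\theta_n-\theta|\ge\eta_n\rho_n\big)>0 .$$
*In particular, no estimator is root-$n$ consistent for every process in $\mathcal P^*$.*

To prepare the proofs, write
$$U_t=w_t-a(X_t),\quad V_t=m_t-r(X_t),\quad \xi_t=1-\varrho_ta(X_t),\quad \zeta_t=\varrho_t\{Y_t-r(X_t)\}.$$
The sequences $\xi$ and $\zeta$ are bounded martingale differences, and $e=\xi-\varrho U$, $e'=\zeta-\varrho V$. Let $\langle f,g\rangle_n=n^{-1}\sum_{t\le n}f_tg_t$, with norm $\|\cdot\|_n$; functions are evaluated at $(X_t,w_t,m_t)$. Put
$$\bar\psi_n=\frac1n\sum_{t=1}^n\{r(X_t)+a(X_t)\zeta_t\}.$$
Expanding (2) gives two forms of the same error:
$$\hat\theta_n-\bar\psi_n=\langle e,V\rangle_n+\langle\zeta,U\rangle_n=\langle e',U\rangle_n+\langle\xi,V\rangle_n . \tag{4}$$

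The next three statements hold for any measurable space $S$ and any dictionary. Their constants depend only on $p_0$.

**Lemma 1.** *Under (A.1) and (A.2), there is a random variable $\Lambda$ with $\mathbb E\Lambda^2\le C$ such that, for all $j,k\ge1$,*
$$|\langle e,g\rangle_n|+|\langle e',g\rangle_n|\le C\Lambda\big(\delta\|g\|_n+\delta^2\|g\|_\infty\big),$$
*where $g=g_j-g_k$ and $\delta^2=n^{-1}\log\{n(j\vee k)\}$.*

**Lemma 2.** *Under (A.1) and (A.2), for every $j\ge3$,*
$$\mathbb E\|U\|_n^2\le C\Big\{\mathbb E\|a-g_j\|_n^2+\frac{\log(nj)}n\Big\}.$$
*The same holds with $(V,r)$ in place of $(U,a)$.*

For $f\in\{a,r\}$, let $j_f(u)$ be the least $j\ge3$ with $\|f-g_j\|_\infty\le u$, or $\infty$ if there is none. Put
$$\delta_f(u)=\sqrt{n^{-1}\log\{nj_f(u)\}},\qquad \varepsilon_f=2\inf\{u>0:\delta_f(u)\le u\}.$$
Since $\delta_f$ is nonincreasing and $g_3=0$, we have $n^{-1/2}\le\delta_f(\varepsilon_f)\le\varepsilon_f\le2B$.

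**Proposition 1.** *Under (A.1) and (A.2),*
$$\mathbb E|\hat\theta_n-\bar\psi_n|\le C\Big\{\Big(\frac{\mathbb E\|U\|_n^2}{n}\Big)^{1/2}+\varepsilon_r^2+\int_0^{\varepsilon_r}\big(\varepsilon_a\wedge\delta_r(u)\big)\,du\Big\}.$$
*The same bound holds with $a$ and $r$ interchanged and $V$ in place of $U$.*

**Lemma 3.** *Under (A.4), there is a dictionary, depending only on $S$ and $B$, with the following property. For every admissible $s$ and every $L$ there is a constant $C$ such that, for all $f\in\mathcal C^s(L)$ bounded by $B$ and all $h\in(0,1]$, some $j\ge 3$ satisfies*
$$\|f-g_j\|_\infty\le Ch^s,\qquad\log j\le CN(h).$$

The lower bounds rest on the last lemma.

**Lemma 4.** *Let $0<h\le1$. In case (a), put $K=N(h)$. In case (b), let $Q\subset S$ be a cube tiled by $K$ cubes of side $h$. There exist a number*
$$\gamma\ge c_1\big(h^\alpha\wedge\sqrt{K/n}\big)\big(h^\beta\wedge\sqrt{K/n}\big)$$
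*and a prior distribution on processes satisfying (A.1)–(A.3), with the following properties.*

1. *Each process has $r\in\mathcal C^\alpha(1/4)$, $p-\frac12\in\mathcal C^\beta(1/4)$ and $\operatorname{Var}(\bar Y_k)\le C_1/k$ for all $k$. In case (b), $X_1$ is uniform on $Q$, and $r$ and $p-\frac12$ are supported in the interior of $Q$.*
2. *If $C_1\gamma^{-2}\le k\le n$, every estimator $\tilde\theta$ based on $k$ observations, possibly randomized, satisfies $\mathbb P(|\tilde\theta-\bar Y_k|\ge\gamma/4)\ge c_1$ on average over the prior.*

*The constants $c_1>0$ and $C_1\ge 1$ depend only on $\alpha,\beta$ and, in case (b), on $d$.*

In the definition of $\mathcal P^*$, any $C_0\ge C_1+1$ will do.

**Remark 1.** On the cube, the lower bound for $R_n$ persists under (H.1) and (H.2) of [4], if their constants may depend on the process.

Take a process from the proof of Lemma 4, with $Q=S$, and a grid of side $\eta$. With probability $1-\eta$, draw $X_t'$ uniformly from the grid cell of $X_t$; otherwise draw it uniformly from $S$. Draw $(Y_t',\varrho_t')$ from the response law at $X_t'$, maximally coupled with $(Y_t,\varrho_t)$.

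The new process is a factor of the old one and an independent i.i.d. sequence, and it belongs to $\mathcal P$. Its covariates are uniform, with conditional densities in $[\eta,\eta^{-d}]$. Its first $n$ responses and indicators equal the old ones with probability at least $1-Cn\eta^{1\wedge\alpha\wedge\beta}$. Since $X'$ can be simulated from $X$, part 2 of Lemma 4 carries over with $c_1/2$ when $\eta$ is small.

### 3.4. Asymptotic Normality

**Theorem 3.** *Assume (A.1)–(A.3), and let $\mu$ be the law of $X_1$. Suppose that $a$ and $r$ lie in the $L^2(\mu)$-closure of the dictionary, and that*
$$\int_0^1\sqrt{\log j_f(u)}\,du<\infty \tag{5}$$
*for at least one $f\in\{a,r\}$. Then $\hat\theta_n=\bar\psi_n+o_{\mathbb P}(n^{-1/2})$ and*
$$\sqrt n(\hat\theta_n-\bar Y_n)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),\qquad 
\Sigma=\mathbb E\big[\{a(X_1)-1\}\{Y_1-r(X_1)\}^2\big].$$
*Moreover,*
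$$\hat\Sigma_n=\frac1n\sum_{t=1}^n\varrho_tw_t(w_t-1)(Y_t-m_t)^2\xrightarrow{\mathbb P}\Sigma .$$
*For the dictionary of Lemma 3, the conditions on $a$ and $r$ hold if (A.4) holds, $N(h)\le Ch^{-d}$, and one of $r,p$ is Hölder with an admissible exponent above $d/2$. The other need only be measurable.*

For independent data, $\bar\psi_n-\theta$ is the average of the efficient influence function [16].

### 3.5. Application to Confidence Intervals

Suppose that the conditions of Theorem 3 hold and that $\Sigma>0$. If $z$ is the $1-\eta/2$ quantile of the standard normal law, then
$$\Big[\hat\theta_n-z\sqrt{\hat\Sigma_n/n},\ \ \hat\theta_n+z\sqrt{\hat\Sigma_n/n}\Big]$$
contains $\bar Y_n$ with probability tending to $1-\eta$. No long-run variance has to be estimated. Inference on $\theta$ additionally requires a limit theorem for $\bar\psi_n$, which ergodicity alone does not supply.

## 4. Examples

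**Euclidean covariates.** Take $\alpha=\beta=2$, the smoothness associated with local linear fitting, and $d\in\{5,6,7\}$. Independent uniform covariates allow the rate $n^{-1/2}$. Over ergodic processes with the same uniform marginal, the optimal rate is $n^{-4/(d+4)}$.

**Shifted curves.** Let $S\subset L^2[0,1]$ consist of the shifts of a periodic curve $g$ with $\|g(\cdot+u)-g\|_2\asymp|u|^{1/3}$ for $|u|\le1/2$. Then $N(h)\asymp h^{-3}$, and the optimal rate for Lipschitz $r$ and $p$ is $n^{-2/5}$.

**Smooth curves.** Let $S$ be a Sobolev ball of order $k$, with the $L^2[0,1]$ distance. Then $\log N(h)\asymp h^{-1/k}$, and for $\alpha,\beta\le1$ the optimal rate is $(\log n)^{-k(\alpha+\beta)}$.

Suppose instead that $p(x)=\operatorname{expit}(b\int x^2)$, as in the simulations of [4], with $b$ unknown in a bounded subset of $[0,\infty)$. Interleave the dictionary with successively finer nets for the corresponding functions $1/p$. Then (5) holds, and Theorem 3 applies for every measurable $r$.

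## 5. Concluding Remarks

The martingale conditions of the ergodic regression model do not preserve the independent-data rates for the mean response. Root-$n$ estimation requires one of the two unknown functions to be smooth enough by itself.

Several questions remain open. We have not determined whether the logarithm in part 3 of Corollary 1 is needed. We do not know the minimax rate when the conditional densities of the covariates lie between two fixed constants. The forecasts (3) involve an infinite dictionary, and we make no claim of computational efficiency. Unbounded responses and observation probabilities approaching zero are not covered.

## Appendix A

**Proof of Lemma 1.** Let $Z_t=\sum_\iota\pi_\iota(W_{\iota,t}+W'_{\iota,t})$, so that $Z_0<6$. With $G_t$ and $G_t'$ evaluated at $(w_t,m_t)$, we have $Z_t-Z_{t-1}=G_te_t+G_t'e_t'$. By (A.1) and (A.2), the conditional mean of this increment is
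$$p(X_t)\big[G_t\{a(X_t)-w_t\}+G_t'\{r(X_t)-m_t\}\big].$$
At a fixed point of (3), $G_t>0$ forces $w_t=B$, and $G_t<0$ forces $w_t=1$. The first product is therefore nonpositive, and so is the second by the same argument. Hence $\mathbb EZ_n\le6$, and $\Lambda=4+\log^+Z_n$ satisfies $\mathbb E\Lambda^2\le C$.

We may assume $\|g\|_n>0$. Use $\pi_\iota W_{\iota,n}\le Z_n$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Since $n\delta^2\ge1$, we obtain
$$n\langle e,\phi_\iota\rangle_n\le nB^2\|\phi_\iota\|_n^2+n\delta^2\Lambda .$$
With $\lambda=i/n$, this reads
$$\langle e,g\rangle_n\le\frac{B\lambda\|g\|_n^2}{2\|g\|_\infty}+\frac{2B\Lambda\delta^2\|g\|_\infty}{\lambda}.$$
The number $1\wedge(\delta\|g\|_\infty/\|g\|_n)$ lies in $[1/n,1]$, so we may choose $\lambda$ within a factor two of it. This gives the required upper bound on $\langle e,g\rangle_n$. Interchanging $j$ and $k$ gives the absolute value. The argument for $e'$ is identical. □

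**Proof of Lemma 2.** Put $x^2=\mathbb E\|U\|_n^2$, $y^2=\mathbb E\|a-g_j\|_n^2$ and $\delta^2=n^{-1}\log(nj)$. Since $\mathbb E(e_t\mid\mathcal G_{t-1})=-p(X_t)U_t$,
$$\mathbb E\langle e,g_j-g_1\rangle_n=\mathbb E\langle pU,\ U+a-g_j\rangle_n\ge p_0x^2-xy .$$
By Lemma 1 and the Cauchy–Schwarz inequality, the left side is at most $C\{\delta(x+y)+\delta^2\}$. Hence $x\le C(y+\delta)$. For $V$, use $e'$ and $g_2$. □

**Proof of Proposition 1.** Use the first form of (4). Orthogonality of martingale differences gives
$$\mathbb E|\langle\zeta,U\rangle_n|\le2(\mathbb E\|U\|_n^2/n)^{1/2}.$$
Lemma 2 gives $\mathbb E\|U\|_n^2\le C\varepsilon_a^2$ and $\mathbb E\|V\|_n^2\le C\varepsilon_r^2$.

Let $u_i=2^{-i}\varepsilon_r$, and let $I$ be the first $i\ge0$ with $\delta_r(u_{i+1})>\varepsilon_a$. Suppose first that $I<\infty$, and put $r_i=g_{j_r(u_i)}$ for $i\le I$. Then
$$V=(g_2-r_0)+\sum_{i=1}^I(r_{i-1}-r_i)+(r_I-r).$$
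By Lemma 1, $\mathbb E|\langle e,g_2-r_0\rangle_n|\le C\varepsilon_r^2$.

For $1\le i\le I$, we have $\|r_{i-1}-r_i\|_\infty\le3u_i$ and $\delta_r(u_i)\le\varepsilon_a\le2B$. Lemma 1 therefore gives
$$\mathbb E|\langle e,r_{i-1}-r_i\rangle_n|\le Cu_i\delta_r(u_i)\le C\int_{u_{i+1}}^{u_i}(\varepsilon_a\wedge\delta_r(u))\,du .$$

For the last term, use $e=\xi-\varrho U$ and the fact that $r_I-r$ is a fixed function:
$$\mathbb E|\langle e,r_I-r\rangle_n|\le Cu_I(n^{-1/2}+\varepsilon_a)\le C\int_0^{u_{I+1}}(\varepsilon_a\wedge\delta_r(u))\,du .$$
Adding these bounds proves the claim. If $I=\infty$, stop the chain at any index $i$. The last term is then $O(u_i)$, and we let $i\to\infty$.

The second form of (4) gives the symmetric statement. □

**Proof of Lemma 3.** The distance from an endpoint of a diameter takes every value in $[0,1]$, so $N(h)\ge1/h$.

We first show that $\mathcal C^s(L)$ is covered by $e^{CN(h)}$ sets of uniform diameter at most $Ch^s$. In case (b), this is Theorem A1. In case (a), we use the argument of [21]. Take a maximal $h$-separated set and join two of its points when their distance is at most $2h$. The graph is connected because $S$ is. Round the values of $f$ at the vertices to multiples of $h^s$. There are $O(h^{-s})$ possibilities at the root of a spanning tree and $O(1)$ along each edge. Two functions with the same rounded values differ by at most $Ch^s$, which proves the covering bound.

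Let $\mathcal F^{s,L}$ consist of the functions bounded by $B$ that belong to $\mathcal C^{s'}(L)$ for some admissible $s'\ge s$. These classes are nested in $s$, and $\mathcal F^{s,L}\subset\mathcal C^s(CL)$.

For positive integers $L,i,k$, take the union of those $\mathcal F^{s,L}$ in which every $2^{-i}$-separated set has at most $e^k$ elements. By nesting, the union has the same property. It therefore contains a $2^{-i}$-net of at most $e^k$ elements. List these nets after $g_3$, in increasing order of $L+i+k$. An element of the net $(L,i,k)$ receives an index with $\log j\le C(L+i+k)$.

Given $f$ and $h$, round $L$ up to an integer. The covering bound allows us to take $2^{-i}\asymp h^s$ and $k\le CN(h)$, and then $i\le CN(h)$ as well. If $h$ is too large for this choice, $g_3$ suffices. □

**Proof of Lemma 4.** Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbb T^K$ are taken with respect to the uniform probability measure.

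*Step 1: the functions.* For $j\le K$ we choose cutoffs $\chi_j:S\to[0,1]$ with disjoint supports, and phase functions $\vartheta_j$.

In case (a), take $h$-separated points $x_1,\dots,x_K$ and put $z=\operatorname{dist}(x,x_j)/h$. Let $\vartheta_j=16\pi z$. Let $\chi_j$ be a fixed Lipschitz function of $z$ that equals one for $z\le1/8$ and zero for $z\ge1/4$. By connectedness, $z$ takes every value in $[0,1/2]$. To *visit cell $j$ at phase $\sigma$* means to select, measurably, a point with $\chi_j=1$ and $\vartheta_j=\sigma$ in $\mathbb T$. A *neutral* covariate is a fixed point at distance $h/2$ from $x_1$. All cutoffs vanish there.

In case (b), let $\chi_j$ be a rescaled copy of a fixed smooth function. It equals one on the central subcube of side $h/8$ of the $j$th tile, and vanishes outside the central subcube of side $h/4$. Let $\vartheta_j$ be $16\pi/h$ times the first coordinate. A visit at phase $\sigma$ draws a uniform point from the slice $\{\vartheta_j=\sigma\}$ of the smaller subcube. A neutral covariate is uniform on the part of $Q$ outside the larger subcubes.

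For a small constant $c_2$, put
$$\lambda_r=c_2\big(h^\alpha\wedge\sqrt{K/n}\big),\quad \lambda_p=c_2\big(h^\beta\wedge\sqrt{K/n}\big),\quad \lambda=\lambda_r+\lambda_p,\quad M=\lceil2n/K\rceil .$$
Then $M\lambda^2\le12c_2^2$. For $\omega\in\mathbb T^K$, define
$$f_\omega=\sum_j\chi_j\cos(\vartheta_j-\omega_j),\qquad p_\omega=\frac{1-\lambda_pf_\omega}2,\qquad r_\omega=\frac{\lambda_rf_\omega}{1-\lambda_pf_\omega}.$$
By scaling, the Hölder bounds of part 1 hold for small $c_2$. The *null model*, indicated by the subscript $0$, has $r=0$ and $p=1/2$.

In every model, given the past and $X_t$, draw $Y_t\in\{-1,1\}$ and $\varrho_t$ independently, with means $r(X_t)$ and $p(X_t)$. The observed outcome $O_t=\varrho_tY_t$ then has law
$$\mathbb P_\omega(O_t=o\mid\mathcal G_{t-1})=\mathbb P_0(O_t=o)\{1+b(o)f_\omega(X_t)\},$$
where $b(0)=\lambda_p$ and $b(\pm1)=-\lambda_p\pm\lambda_r$. Note that $|b|\le\lambda$ and $\mathbb E_0b(O_t)=0$.

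*Step 2: the design in one cell.* Each cell is visited $M$ times, using only its own history and its own randomization. The rule is the same in all models. With $\sigma_l$ and $O_l$ the phases and outcomes in the cell, put
$$F_i(y)=\prod_{l\le i}\{1+b(O_l)\cos(\sigma_l-y)\},\qquad y\in\mathbb T .$$
Choose $\sigma_i$ uniformly among the solutions of
$$\int\cos(\sigma_i-y)F_{i-1}(y)\,dy=0 . \tag{6}$$
The solutions form an antipodal pair or the whole circle. By (6) and induction,
$$\int F_i(y)\,dy=1\quad\text{for every history.} \tag{7}$$
The likelihood ratio of cell $j$ with respect to the null model is $F_M(\omega_j)$. Thus, for uniform $\omega$, *the observations from all $KM$ visits have exactly their null law*.

*Step 3: the mean of the responses.* Under the null model, the law of the phases and outcomes is invariant under a common rotation of the phases. For bounded $H$, it follows that
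$$\mathbb E_\omega H(\sigma_i-\omega_j)=\mathbb E_0\{F_{i-1}(\omega_j)H(\sigma_i-\omega_j)\}$$
does not depend on $\omega_j$. Averaging over $\omega_j$ shows that $\sigma_i-\omega_j$ has density $q_i(y)=\mathbb E_0F_{i-1}(\sigma_i-y)$ under $\mathbb P_\omega$. By (6), $\int q_i(y)\cos y\,dy=0$.

Differentiation in $y$ gives
$$F_i'=F_{i-1}'+b(O_i)\{F_{i-1}'\cos(\sigma_i-y)+F_{i-1}\sin(\sigma_i-y)\}.$$
Under the null model, $b(O_i)$ is centered and independent of $\sigma_i$ and the past. Hence
$$\mathbb E_0\int\{F_i^2+(F_i')^2\}\le(1+2\lambda^2)^i.$$
By (7), $\int F_i^2\ge1$ and $\|F_i-1\|_\infty\le2\pi\|F_i'\|_2$. For small $c_2$, therefore,
$$\|q_i-1\|_\infty\le2\pi\big(e^{2M\lambda^2}-1\big)^{1/2}\le\tfrac12 .$$
The mean response at the $i$th visit is thus
$$\gamma_i=\int\frac{\lambda_r\cos y}{1-\lambda_p\cos y}\,q_i(y)\,dy=\lambda_r\lambda_p\int\frac{\cos^2y}{1-\lambda_p\cos y}\,q_i(y)\,dy\in\Big[\frac{\lambda_r\lambda_p}5,\ \lambda_r\lambda_p\Big],$$
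where we used $\lambda_p\le1/4$. It does not depend on $\omega$.

*Step 4: an epoch.* In case (a), put $\gamma=\lambda_r\lambda_p/5$. In case (b), let $\theta_\omega$ be the average of $r_\omega$ over $Q$, and put $\gamma=\int\theta_\omega\,d\omega$. We have
$$r_\omega=\lambda_rf_\omega+\lambda_r\lambda_p\frac{f_\omega^2}{1-\lambda_pf_\omega},$$
and the cutoffs are supported on at most a quarter of $Q$. So in both cases $c\lambda_r\lambda_p\le\gamma\le\min_i\gamma_i$.

Order the $KM$ visits round by round. Let $\Gamma_\nu$ be the sum of the numbers $\gamma_i$ attached to the first $\nu$ visits. In all models, make visit $\nu$ at time $\lceil\Gamma_\nu/\gamma\rceil$ and use independent neutral covariates at the other times. The visit times are distinct and have bounded gaps. The resulting *epoch* has a deterministic length $T$, with $2n\le T\le CKM$.

Let $J$ be a time interval within the epoch. By construction, $\mathbb E_\omega\sum_Jr_\omega(X_t)=\gamma|J|+O(\gamma)$. The cells are independent, each has at most $M$ visits, and $|r_\omega|\le2\lambda_r$. So the variance of this sum is at most $4\lambda_r^2M|J|$. Adding the martingale $\sum_J\{Y_t-r_\omega(X_t)\}$, we obtain
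$$\mathbb E_\omega\Big\{\sum_{t\in J}(Y_t-\gamma)\Big\}^2\le C|J| . \tag{8}$$
Under the null model the $Y_t$ are independent fair signs.

*Step 5: a stationary process.* In case (a), a *block* is one epoch, and we put $\Omega=\mathbb T^K$.

In case (b), let $\bar q$ be the time-averaged density of the covariates during an epoch, relative to the uniform law on $Q$. By Step 3, $\bar q\le D:=2\cdot8^d$ in every model. A block is now an epoch followed by $DT$ independent observations whose covariates have density $(D+1-\bar q)/D$. The time-averaged covariate law of a block is then uniform. Put
$$\Omega=\{\omega:|\theta_\omega-\gamma|\le7\lambda_r/\sqrt K\}.$$
As $\theta_\omega$ is a sum of $K$ independent terms bounded by $2\lambda_r/K$, the set $\Omega$ has probability at least $0.9$. For $\omega\in\Omega$, we have $|\theta_\omega-\gamma|\le CT^{-1/2}$, because $T\lambda_r^2/K\le CM\lambda^2$. The added responses therefore have mean $\gamma+O(T^{-1/2})$, and (8) extends to every interval in a block.

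In both cases, concatenate independent blocks and start at a uniformly chosen position of the first one. This process is a factor of a tower of constant height over an i.i.d. sequence, so it is stationary and ergodic. It satisfies (A.1) and (A.2) by construction.

For $\omega\in\Omega$, its mean is $\theta=\gamma+O(T^{-1/2})$. Hence (8) also holds with $\theta$ in place of $\gamma$. Given the starting position, any window consists of at most two partial blocks and of independent full blocks whose centered sums have mean zero. Thus $\operatorname{Var}(\bar Y_k)\le C_1/k$. This bound is immediate for the null process, and part 1 is proved.

*Step 6: testing.* The prior gives mass $1/2$ to the null process and spreads mass $1/2$ uniformly over $\Omega$. Since $T\ge2n$, the first $k\le n$ observations lie within one epoch with probability at least $c$. Condition on such a starting position, and let $\bar{\mathbb P}$ be the mixture over $\Omega$.

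By Step 2, the observed laws under $\mathbb P_0$ and $\bar{\mathbb P}$ are within $0.1$ in total variation. Consequently,
$$\mathbb P_0(\tilde\theta>\gamma/2)+\bar{\mathbb P}(\tilde\theta\le\gamma/2)\ge0.9 .$$
By (8), for $C_1$ large enough,
$$\mathbb P_0(|\bar Y_k|>\gamma/4)+\bar{\mathbb P}(|\bar Y_k-\gamma|>\gamma/4)\le \frac{C}{k\gamma^2}\le0.4.$$
The conditional probability of $|\tilde\theta-\bar Y_k|\ge\gamma/4$, averaged over the prior, is therefore at least $1/4$. □

**Proof of Theorem 1.** *Upper bound.* We have
$$\bar\psi_n-\bar Y_n=\frac1n\sum_{t=1}^n\{\varrho_ta(X_t)-1\}\{Y_t-r(X_t)\}. \tag{9}$$
The summands are bounded martingale differences, so the mean absolute value of (9) is $O(n^{-1/2})$. On $\mathcal P^*$, the same is true of $\bar Y_n-\theta$. It remains to evaluate Proposition 1.

Note that $a\in\mathcal C^\beta(C)$. By symmetry we may assume $\alpha\ge\beta$, and since $\hat\theta_n$ is bounded we may assume $n\ge N(1)$. Below, $h$ ranges over the numbers $2^{-\ell}$.

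For $s\in\{\alpha,\beta\}$, let $h_s$ be the smallest $h$ with $\tau_n(h)\le h^s$. Then $h_\beta\le h_\alpha$. Since $N(h)\ge1/h$, we have $h_s\ge n^{-1/(2s+1)}$, and so $h_s^s\ge c\sqrt{(\log n)/n}$. For $h<h_\alpha$, we also have $\tau_n(h)\ge\tau_n(h_\alpha/2)>(h_\alpha/2)^\alpha$. Lemma 3 now gives
$$\varepsilon_r\le Ch_\alpha^\alpha,\qquad\varepsilon_a\le Ch_\beta^\beta,\qquad\delta_r(Ch^\alpha)\le C\tau_n(h)\quad(h<h_\alpha).$$
In particular, $\varepsilon_r^2\le C\Delta_n(h_\alpha/2)$. Splitting the integral at the points $Ch^\alpha$ yields
$$\int_0^{\varepsilon_r}(\varepsilon_a\wedge\delta_r(u))\,du\le C\sum_{h_\beta\le h<h_\alpha}h^\alpha\tau_n(h)+C\sum_{h<h_\beta}h^\alpha h_\beta^\beta .$$
Each term of the first sum equals $\Delta_n(h)$. The second sum is at most $C\Delta_n(h_\beta/2)$. This proves the upper bound.

For $h<h_\beta$, the terms $\Delta_n(h)=h^{\alpha+\beta}$ form a geometric series. There are $O(\log n)$ other terms, which gives the stated comparison between the sum and the supremum.

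*Lower bound.* Consider independent data with $p=1/2$, constant $r$ and $Y_t=\pm1$. When $r=0$, the missing responses are fair signs independent of the observations, so $R_n\ge cn^{-1/2}$. The two models $r=\pm cn^{-1/2}$ have observed laws at bounded Kullback–Leibler divergence, so $R_n^*\ge cn^{-1/2}$.

Now apply Lemma 4 with $h=2^{-\ell}$, $k=n$ and, in case (b), $Q=S$. Then $\gamma\ge c\Delta_n(h)$. If $\gamma\sqrt n$ exceeds a large constant, we obtain
$$R_n\ge c_1\gamma/4,\qquad R_n^*\ge c_1\gamma/4-\sqrt{C_1/n}\ge c\gamma.$$
Otherwise, the bound $cn^{-1/2}$ is already at least a constant multiple of $\gamma$. □

**Proof of Corollary 1.** Let $s=\alpha\vee\beta$ and $q=\alpha\wedge\beta$. If $N(h)\asymp h^{-d}$, then
$$\Delta_n(h)\asymp\begin{cases}h^{\alpha+\beta},&h\le n^{-1/(d+2q)},\\ n^{-1/2}h^{s-d/2},&n^{-1/(d+2q)}\le h\le n^{-1/(d+2s)},\\ n^{-1}h^{-d},&h\ge n^{-1/(d+2s)}.\end{cases}$$
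For $s<d/2$, the terms decay geometrically on both sides of the first breakpoint, where their order is $\rho_n\gg n^{-1/2}$. For $s>d/2$, or $q=s=d/2$, their sum is $O(n^{-1/2})$. For $q<s=d/2$, it is $O(n^{-1/2}\log n)$.

Now let $\log N(h)\asymp h^{-\kappa}$. For $h\le c(\log n)^{-1/\kappa}$, we have $N(h)\ge n$ and $\Delta_n(h)=h^{\alpha+\beta}$. For the $O(\log\log n)$ dyadic values $h\ge C(\log n)^{-1/\kappa}$, we have $N(h)\le\sqrt n$ and $\Delta_n(h)\le n^{-1/2}$. In between, $\Delta_n(h)\le h^{\alpha+\beta}$. The claim follows. □

**Proof of Theorem 2.** Choose disjoint cubes $Q_1,Q_2,\dots$ in $S$, with volumes $v_i$ whose sum is less than one. Apply Lemma 4 on $Q_i$, with a large sample size $n_i$ and $h\asymp n_i^{-1/(d+2(\alpha\wedge\beta))}$. The resulting separation satisfies $\gamma^{(i)}\ge cv_i\rho_{n_i}$. Since $\sqrt n\rho_n\to\infty$ and $\eta_n\to0$, we can choose $n_i\uparrow\infty$ with
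$$v_in_i\ge8,\qquad \frac{v_in_i}2\ge \frac{C_1}{(\gamma^{(i)})^2},\qquad\frac{v_i\gamma^{(i)}}8\ge\eta_{n_i}\rho_{n_i}+\frac i{\sqrt{n_i}} .$$

Draw a law from each prior, independently, and run independent streams with these laws. Add a stream $0$ of i.i.d. null observations, uniform on the rest of $S$, whose volume is $v_0$. At each time, draw an independent label $i$ with probability $v_i$ and output the next unused observation of stream $i$.

For every choice of the laws, the resulting process belongs to $\mathcal P^*$:

* It is stationary with uniform covariates, and satisfies (A.1) and (A.2).
* It satisfies (A.5), because the perturbations have disjoint supports and Hölder balls are closed under pointwise limits.
* It is ergodic by Theorem A3. A function invariant under the shift of stream $i$ does not depend on that stream. A function invariant under all these shifts is therefore constant, by Kolmogorov's zero–one law.
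* Conditioning on the labels gives $\operatorname{Var}(\sum_{t\le k}Y_t)\le(C_1+1)k$.

With probability at least $1/2$, label $i$ occurs $k\ge v_in_i/2$ times up to time $n_i$. Condition on the labels and on the complete data of the other streams. Then $\tilde\theta_{n_i}$ determines an estimator of the mean of the first $k$ responses of stream $i$, with error $(n_i/k)(\tilde\theta_{n_i}-\bar Y_{n_i})$. By Lemma 4,
$$\mathbb P\big(|\tilde\theta_{n_i}-\bar Y_{n_i}|\ge v_i\gamma^{(i)}/8\big)\ge c_1/2$$
on average over the product prior.

By the reverse Fatou lemma, these probabilities have a positive upper limit for some fixed choice of the laws. Finally, $\mathbb P(|\bar Y_{n_i}-\theta|>i/\sqrt{n_i})\le C_0/i^2\to0$, which gives the assertion for both targets. The last statement follows by choosing $\eta_n$ with $\eta_n\rho_n\sqrt n\to\infty$. □

**Proof of Theorem 3.** By stationarity, $\mathbb E\|a-g_j\|_n^2=\|a-g_j\|_{L^2(\mu)}^2$. Lemma 2 then gives $\mathbb E\|U\|_n^2\to0$, and likewise $\mathbb E\|V\|_n^2\to0$.

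Suppose that (5) holds for $r$; the other case is symmetric. By monotonicity, $u^2\log j_r(u)\to0$ as $u\to0$, and hence $\varepsilon_r=o(n^{-1/4})$. Also,
$$\sqrt n\int_0^{\varepsilon_r}\delta_r(u)\,du\le\varepsilon_r\sqrt{\log n}+\int_0^{\varepsilon_r}\sqrt{\log j_r(u)}\,du\longrightarrow0 .$$
Proposition 1 gives $\sqrt n\,\mathbb E|\hat\theta_n-\bar\psi_n|\to0$. The summands of (9) are stationary ergodic martingale differences, with variance $\Sigma$ by (A.2). Theorem A2 gives the normal limit.

Replacing $(w_t,m_t)$ by $(a(X_t),r(X_t))$ changes $\hat\Sigma_n$ by at most $C(\|U\|_n+\|V\|_n)$. The resulting average converges to $\Sigma$ by the ergodic theorem.

For the last assertion, Lipschitz functions bounded by $B$ are $L^2(\mu)$-dense among measurable functions bounded by $B$. So the dictionary of Lemma 3 is dense as well. For a function with exponent $s>d/2$, that lemma gives $\log j_f(u)\le Cu^{-d/s}$, which implies (5). □

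## Appendix B

The proofs use the following classical results.

**Theorem A1** (Kolmogorov and Tihomirov [21])**.** *On $[0,1]^d$, for $0<u\le1$, the class $\mathcal C^s(L)$ can be covered by $\exp(Cu^{-d/s})$ uniform balls of radius $u$, where $C$ depends only on $s,L,d$.*

**Theorem A2** (Billingsley [22])**.** *If $(D_t)$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{t\le n}D_t$ converges in law to $\mathcal N(0,\mathbb ED_1^2)$.*

**Theorem A3** (Kakutani [23])**.** *Let $T_0,T_1,\dots$ preserve a probability measure, and let $i_1,i_2,\dots$ be i.i.d. labels that take each index with positive probability. If every set invariant under all the $T_i$ has measure zero or one, then the map $((i_1,i_2,\dots),x)\mapsto((i_2,i_3,\dots),T_{i_1}x)$ is ergodic for the product measure.*
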